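\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{open}[theorem]{Open problem}

\newcommand{\Al}{\mathbb{A}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\CC}{\mathsf{CC}}
\newcommand{\AC}{\textup{\textsf{AC}}\ensuremath{^0}}
\newcommand{\LS}{\textup{\textsf{L}}}
\newcommand{\NL}{\textup{\textsf{NL}}}
\newcommand{\ES}{\textup{\textsf{ExpSpace}}}
\newcommand{\sq}{\sqsubseteq}

\title{Boundedness by Letter: A Trichotomy for Regular Queries\\ and Linear Datalog of Finite Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
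A recursive query is bounded in a letter (a relation symbol) if it can be rewritten so that this letter takes no part in any recursion. We determine what happens to the letters that cannot be bounded. Our results apply to Boolean linear Datalog queries of finite index. This Myhill--Nerode condition holds for all unions of conjunctive two-way regular path queries (UC2RPQs), all regular queries, and every linear Datalog query definable in monadic second-order logic (MSO).

We show that each letter of such a query is of exactly one of three kinds. Either it can be taken out of all recursion; or it needs only undirected connectivity, and evaluation is \LS-hard when this letter alone varies; or evaluation is \NL-hard when this letter alone varies. One rewriting is optimal for all letters at once. This gives the data complexity (\AC, \LS-complete or \NL-complete) for every division of the database into static relations, which may be preprocessed, and changing ones. The trichotomy fails without finite index.

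The kind of each letter is computable when the program comes with an equivalent MSO sentence, and hence for regular queries. For UC2RPQs the problem is \ES-complete.
\end{abstract}

\section{Introduction}

Graph query languages extend conjunctive queries with transitive closure. In conjunctive regular path queries (CRPQs) and their unions with two-way navigation (UC2RPQs), the closure is applied to path expressions. In regular queries \cite{RRV17} it may be applied to any binary query, with arbitrary nesting. All these languages are fragments of linear Datalog, so their data complexity is in \NL.

A query is \emph{bounded} if its recursion can be removed. Boundedness is decidable for expressive fixpoint logics \cite{BBV16} and is \ES-complete for UC2RPQs \cite{BFR19}. Figueira, Krishna, Mishra and Padmanabha \cite{FKMP24} went on to ask how much recursion can be removed from a query that is not bounded, and proposed to measure this \emph{letter by letter}. For unions of CRPQs whose expressions are star-free or of the form $a^*$, they showed that there is a largest set of letters whose stars can be eliminated together.

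The letter-by-letter view matters whenever some relations change and others do not, a setting studied for conjunctive queries in \cite{KLNOZ25}. Recursion over a static relation, such as a class hierarchy, can be computed once and stored. The cost that remains is the recursion that involves the changing relations. This raises two questions. How much does a letter cost if it cannot be bounded? And can a query be cheap in each of two letters, but expensive when both change?

The classifications we know of treat the whole database as the input. For constraint satisfaction problems (CSPs) with a finite template that are solvable in linear Datalog, the results of Larose and Tesson \cite{LT09} and Kazda \cite{Kazda18} give a trichotomy between first-order, \LS-complete and \NL-complete problems. Dorochko and Wrona \cite{DW26} separate first-order from \LS-hard problems for a class of infinite templates. Lutz and Sabellek \cite{LS22} classify conjunctive queries mediated by $\mathcal{EL}$ ontologies.

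\paragraph{Contributions}
We answer both questions for every Boolean linear Datalog query of \emph{finite index}. This class contains the UC2RPQs, the regular queries, and every linear Datalog query that is definable in MSO or is the complement of a finite or $\omega$-categorical CSP.

We give a letter \emph{level} 0 if some rewriting keeps it out of all recursion. Otherwise its level is 1 if undirected connectivity suffices for it, and 2 if it needs directed transitive closure. We prove that one rewriting attains the levels of all letters simultaneously. We also prove that a letter of level 1 or 2 encodes undirected or directed reachability, respectively, \emph{with all other relations fixed in advance} (Theorem~\ref{thm:main}). So the cost of a set of changing letters is \AC, \LS{} or \NL, and it is the cost of its worst letter. Finite index cannot be dropped (Proposition~\ref{prop:sharp}).

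The levels are computable for regular queries, and deciding them is \ES-complete for UC2RPQs. For unions of one-way CRPQs level 1 does not occur (Theorem~\ref{thm:decide}). In particular, each letter that cannot be bounded in the sense of \cite{FKMP24} makes evaluation \NL-hard on its own.

The main difficulty comes from the static relations. A standard hardness proof replaces each edge of a graph by a gadget, and each missing edge by nothing. Here a missing edge leaves behind the static part of its gadget, and a nested query can exploit it. We must therefore extract a logspace algorithm from the failure of a much more constrained reduction. Lemma~\ref{lem:fence} does so by nesting the failed reduction inside itself more deeply than a linear program can follow.

Several ingredients have precedents. Our fences and ladders are relatives of the fences and boxes that Kazda, Kozik, McKenzie and Moore \cite{KKMM18} use to compare two preorders on an algebra. Their argument composes idempotent term operations. We have none available and use pathwidth instead, whose connection with linear Datalog goes back to \cite{AC89,Dalmau05}. Combining a Ramsey argument with nested connectivity tests is an idea of \cite{Kazda18}, which we implement with Simon's factorization forests \cite{Simon90}. Finite index and closed models come from the study of infinite-domain CSPs \cite{BHM12,BKR21}.

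\paragraph{Organization}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:results} states the results. Section~\ref{sec:ladders} introduces the condition that separates the levels. Section~\ref{sec:upper} constructs the rewriting and Section~\ref{sec:lower} the reductions. Section~\ref{sec:decide} shows how to compute the levels, and Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prelim}

Let $\Al$ be a finite set of relation symbols of positive arity, called \emph{letters}. Structures over $\Al$ have nonempty domains, and a \emph{database} is a finite structure. An \emph{$a$-fact} is a tuple of the relation $a$. All queries are Boolean. We write $RS$ for the composition of binary relations, and $R^=$ for the reflexive closure of $R$.

A \emph{conjunction} $\varphi$ has a finite nonempty set of variables and finitely many \emph{conjuncts}, each an atom $a(\bar z)$ or an equality $z=z'$. A \emph{solution} of $\varphi$ in a structure is an assignment satisfying all conjuncts. Collapsing the equalities turns $\varphi$ into its \emph{canonical database}, and we write $\varphi\models q$ if this database satisfies the query $q$.

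The graph of $\varphi$ joins two variables when they occur in a common conjunct. A \emph{path decomposition} of a graph is a sequence of sets of vertices, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty interval. The \emph{width} of a graph or conjunction is the least possible size of the largest bag. It is the pathwidth plus one, and is $0$ for the empty graph.

\paragraph{Queries}
A \emph{linear Datalog} program has at most one intensional atom in each rule body, and uses no negation, inequality or constants. It defines a possibly infinite union of conjunctive queries. Hence it is preserved by homomorphisms, also between infinite structures.

A \emph{formula} is built from atoms and equalities using finite conjunctions, finite disjunctions, $\exists$, and two \emph{closure operators}
\[
\TC_{\bar u,\bar v}[\varphi](\bar x,\bar y)\qquad\text{and}\qquad \CC_{\bar u,\bar v}[\varphi](\bar x,\bar y).
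\]
Both refer to the directed graph on tuples whose edges are defined by $\varphi(\bar u,\bar v)$, where $\varphi$ may have further free variables. The first says that there is a nonempty directed path from $\bar x$ to $\bar y$. The second says that $\bar x$ and $\bar y$ lie in the same connected component when directions are ignored. Formulas are preserved by homomorphisms and translate effectively into linear Datalog (cf.\ \cite{CM90}).

A \emph{regular query} is a sentence in which closure operators are applied only to formulas $\varphi(u,v)$ with two free variables. Regular queries translate effectively into MSO. When all letters are binary, a \emph{UC2RPQ} is a finite union of existentially quantified conjunctions of atoms $x\xrightarrow{L}y$, where $L$ is a regular expression over $\Al^\pm=\{a,a^-: a\in\Al\}$. Such an atom asks for a walk from $x$ to $y$ with label in $L$, where $a^-$ follows an $a$-edge backwards. A \emph{UCRPQ} uses no symbol $a^-$, and a \emph{CRPQ} is a UCRPQ with one disjunct. All of these are regular queries.

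\paragraph{Links and finite index}
A \emph{$k$-link} is a conjunction $g(\bar x,\bar y)$ with $2k$ distinct distinguished variables, its \emph{ports}, arranged in two $k$-tuples. Its other variables are \emph{inner} and are read as existentially quantified. Links are always combined with their inner variables renamed apart. In a structure $B$, the link defines a binary relation $g^B$ on $k$-tuples, and we call these tuples \emph{points}. The product $g\cdot g'$ is $\exists\bar z\,(g(\bar x,\bar z)\wedge g'(\bar z,\bar y))$. We use the same notation for formulas, and identify a word of links with its product.

Given a query $q$ and $k$-links $g,g'$, we write
\[
g\sq g'\quad\text{if, for every $k$-link $c$,}\quad c\wedge g'\models q\ \text{ implies }\ c\wedge g\models q .
\]
This holds in particular when $g$ logically implies $g'$. We write $g\equiv g'$ if $g\sq g'\sq g$. The query has \emph{finite index} if, for every $k$, the $k$-links fall into finitely many $\equiv$-classes.

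Every MSO-definable query has finite index, by the composition theorem for MSO \cite{BKR21,CE12}. So does the complement of the CSP of a finite or $\omega$-categorical structure, since links define only finitely many relations of each arity in such a structure.

We use the following published results.

\begin{theorem}[\cite{Simon90}]\label{thm:simon}
Let $h\colon\Gamma^+\to M$ be a morphism to a finite semigroup. Every word has a factorization tree of height at most $9|M|$. This is an ordered tree labelled by words, with the given word at the root and elements of $\Gamma$ at the leaves, in which every other node is the concatenation of its children. Moreover, such a node has either two children, or at least three children that all have the same idempotent image under $h$.
\end{theorem}

A \emph{monotone switching network} is an undirected multigraph with two terminals and with edges labelled by Boolean variables. It accepts an assignment if the edges with true labels connect the terminals.

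\begin{theorem}[\cite{Potechin17}]\label{thm:potechin}
Monotone switching networks for reachability in $n$-vertex directed graphs have size $n^{\Omega(\log n)}$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 11]{BFR19}}]\label{thm:bfr}
It is \ES-hard to decide whether a Boolean CRPQ is equivalent to a finite union of conjunctive queries (UCQ).
\end{theorem}

We also use that undirected reachability is in \LS{} \cite{Reingold08}, and that it is not in non-uniform \AC, since parity reduces to it \cite{FSS84}.

\section{Main Results}\label{sec:results}

The \emph{rank} of a letter $a$ in a formula is 2 if $a$ occurs in the scope of some $\TC$. Otherwise it is 1 if $a$ occurs in the scope of some $\CC$, and 0 if $a$ occurs in the scope of no closure operator. The \emph{level} of $a$ in a query $q$ is its least rank in a formula equivalent to $q$ on databases.

We say that directed reachability \emph{$a$-reduces} to $q$ if from $1^n$ one can compute, in logarithmic space, a database $D_n$ and sets $X_{uv}$ of $a$-facts over its domain, for $u,v\in\{1,\dots,n\}$, such that for every directed graph $H$ on $\{1,\dots,n\}$,
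\[
H\text{ has a path from $1$ to $n$}\iff D_n\cup\bigcup_{(u,v)\in H}X_{uv}\models q .
\]
For undirected reachability we require this only for symmetric $H$. In both cases the input $H$ affects nothing but $a$-facts.

\begin{theorem}\label{thm:main}
Let $q$ be a linear Datalog query of finite index.
\begin{enumerate}
\item There is a formula equivalent to $q$ in which the rank of every letter equals its level.
\item A letter $a$ has level at least 1 if, and only if, undirected reachability $a$-reduces to $q$.
\item A letter $a$ has level 2 if, and only if, directed reachability $a$-reduces to $q$.
\end{enumerate}
\end{theorem}

The theorem uses no complexity-theoretic assumption. For an example, consider the queries $\exists x,y\,(s(x)\wedge x\xrightarrow{L}y\wedge t(y))$ with $s,t$ unary. If $L=c\,(a+a^-)^*\,b^*$, then $c,a,b$ have levels $0,1,2$. If $L=(a+a^-+b)^*$, then $a$ has level 2 although it is used symmetrically: a directed edge is simulated by a path $bab$ in which only the middle edge varies.

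\begin{corollary}\label{cor:complexity}
Let $q$ be a linear Datalog query of finite index, let $\emptyset\ne A\subseteq\Al$, and let $i$ be the largest level of a letter in $A$. After polynomial-time preprocessing of the domain and of the relations outside $A$, the query can be evaluated in \AC{} if $i=0$, in \LS{} if $i=1$, and in \NL{} if $i=2$. In the last two cases evaluation is hard for the respective class, under logspace-uniform \AC{} reductions in which the domain and the relations outside $A$ depend only on the input length. For $A=\Al$ no preprocessing is needed.
\end{corollary}

The classification is effective for the usual graph query languages.

\begin{theorem}\label{thm:decide}\leavevmode
\begin{enumerate}
\item Given a linear Datalog program and an equivalent MSO sentence, one can compute the levels of all letters and a formula that attains them. In particular this holds for regular queries.
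\item In a UCRPQ no letter has level 1.
\item For each $i\in\{0,1\}$, it is \ES-complete to decide, given a UC2RPQ and a set $A$ of letters, whether all letters of $A$ have level at most $i$. Hardness holds already for CRPQs.
\end{enumerate}
\end{theorem}

Without finite index, a letter may need recursion and yet be too weak to encode reachability.

\begin{proposition}\label{prop:sharp}
There is a linear Datalog query $q$ with a letter $a$ of level at least 1 such that undirected reachability does not $a$-reduce to $q$.
\end{proposition}

\section{Countermodels and Ladders}\label{sec:ladders}

From now on, except in the proof of Proposition~\ref{prop:sharp}, $q$ is a linear Datalog query of finite index.

A finite set $\Gamma$ of $k$-links \emph{generates} $q$ if $q$ is a finite union of existentially quantified conjunctions of expressions $W(\bar x,\bar y)$. Here each $W\subseteq\Gamma^+$ is a regular language, read as the disjunction of its words. A UC2RPQ is generated by $\Al^\pm$, once empty words have been eliminated by identifying variables. A linear program is generated by one link per rule. This link consists of the extensional part of the body, together with equalities that tie $\bar x$ to the arguments of the intensional body atom and $\bar y$ to those of the head. We then take for $W$ the set of derivations of the goal. Fix a generating set $\Gamma$.

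\subsection{Closed Countermodels}

A \emph{closed countermodel} is a possibly infinite structure $B\not\models q$ with the following property. For every link $g$ and every pair of points $(x,y)\notin g^B$, there is a link $c$ with $(x,y)\in c^B$ and $c\wedge g\models q$.

\begin{lemma}\label{lem:closed}
Every database that does not satisfy $q$ has a homomorphism to a closed countermodel. Moreover, $g\sq g'$ if, and only if, $g^B\subseteq g'^B$ for every closed countermodel $B$.
\end{lemma}

\begin{proof}
Starting from the given database, we build a sequence $B_0\to B_1\to\cdots$ of databases that do not satisfy $q$. Each step treats a link $g$ and the current image $(x,y)$ of a pair of points from some stage, and we schedule the steps so that all such tasks are treated. We add to $B_i$ a fresh copy of $g$ on $(x,y)$ and collapse its equalities. If the result does not satisfy $q$, it becomes $B_{i+1}$. Otherwise $B_{i+1}=B_i$, and $B_i$ with ports equated to $x,y$ is a link $c$ with $c\wedge g\models q$. Let $B$ be the direct limit. A conjunction with a solution in $B$ has one in some $B_i$, so $B\not\models q$. By construction $B$ is closed.

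Suppose $g\sq g'$ and $(x,y)\in g^B\setminus g'^B$. Take $c$ with $(x,y)\in c^B$ and $c\wedge g'\models q$. Then $c\wedge g\models q$, and $c\wedge g$ has a solution in $B$, which is impossible. Conversely, assume all the inclusions and let $c\wedge g\not\models q$. Then $c\wedge g$ has a solution in a closed countermodel. So does $c\wedge g'$, and hence $c\wedge g'\not\models q$.
\end{proof}

In particular $\sq$ is preserved when links are assembled into larger links, and the $\equiv$-classes of $k$-links form a finite semigroup.

An \emph{unfolding} of a conjunction $\varphi$ is a conjunction $\psi$ together with a map from its variables to those of $\varphi$ that sends each conjunct to a conjunct.

\begin{lemma}\label{lem:unfold}
There is a number $p$, computable from the program, such that every conjunction $\varphi\models q$ has an unfolding $\psi\models q$ of width at most $p$.
\end{lemma}

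\begin{proof}
A derivation of the goal gives a database $O\models q$ with a homomorphism to the canonical database of $\varphi$. As the program is linear, the width of $O$ is at most the maximal number of variables in a rule. Map each element of $O$ to a variable of $\varphi$ that represents its image. For each fact $a(o_1,\dots,o_r)$ of $O$, choose an atom $a(z_1,\dots,z_r)$ of $\varphi$ that represents its image. Then $\varphi$ contains a chain of equalities from $z_j$ to the variable chosen for $o_j$. Replace the fact by a fresh copy of the atom, attached to each $o_j$ by a fresh copy of this chain; if the chain is empty, use $o_j$ itself. The result is an unfolding with canonical database $O$. Its width exceeds that of $O$ by at most the maximal arity plus two.
\end{proof}

\subsection{Ladders}

For $A\subseteq\Al$, let $g^{-A}$ be the link $g$ with all atoms over letters of $A$ deleted. Variables and equalities are kept, and $g\sq g^{-A}$. A link $e$ is \emph{idempotent} if $e\cdot e\equiv e$. It is \emph{stable} if $e^{-A}$ is idempotent for every $A\subseteq\Al$, including $A=\emptyset$. By finite index, every link has a stable power.

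A \emph{frame} $N$ is a finite acyclic directed graph with \emph{solid} and \emph{dashed} edges, a source without incoming edges, and a different target without outgoing edges. Given $k$-links $e$ and $f$, the link $N[e,f]$ has a $k$-tuple of variables for each vertex, a copy of $e$ on each solid edge, and a copy of $f$ on each dashed edge. Its ports are the tuples of the source and the target.

\begin{observation}\label{obs:dense}
Let $e$ be idempotent, $B$ a closed countermodel, and $E=e^B$. Then $EE=E$. Thus $E$ is transitive, and any $(z,z')\in E$ can be refined to a chain $z\,E\,z_1\,E\cdots E\,z_n\,E\,z'$ of any length. Placing the vertices of a frame $N$ on such a chain in topological order shows that $e\sq N[e,f]$ whenever $e\sq f$.
\end{observation}

For $n\ge1$, the \emph{ladders} $\Lambda^0_n$ and $\Lambda^1_n$ are frames with vertices $u_0,\dots,u_n,v_0,\dots,v_n$, source $u_0$ and target $v_n$. For each $j<n$ they have the following edges:
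\begin{itemize}
\item solid edges $u_j\to u_{j+1}$ and $v_j\to v_{j+1}$, which form the \emph{upper} and \emph{lower track};
\item a dashed edge from $u_j$ to $v_{j+1}$;
\item a \emph{rung} from $v_j$ to $u_{j+1}$, which is dashed in $\Lambda^0_n$ and solid in $\Lambda^1_n$.
\end{itemize}
Ladders describe negative instances of undirected and directed reachability. The upper track stands for the reachable vertices, the lower track for the others, and a dashed edge for a missing edge.

If $e\sq f$ are idempotent, then $\Lambda^i_{n+1}[e,f]\sq\Lambda^i_n[e,f]$: in a solution, omit $u_1,v_1$ and use transitivity. By finite index this sequence is eventually constant up to $\equiv$. We write $\Lambda^i[e,f]$ for any of its sufficiently late members. For $i\in\{0,1\}$, a set $A\subseteq\Al$ is \emph{$i$-tame} if
\[
\Lambda^i[e,e^{-A}]\sq e\qquad\text{for every $k$ and every stable $k$-link $e$.}
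\]
A letter $a$ is $i$-tame if $\{a\}$ is. A 0-tame set is 1-tame, and the empty set is 0-tame. We will see that a letter is $i$-tame exactly when its level is at most $i$.

\begin{lemma}\label{lem:union}
If $A$ and $A'$ are $i$-tame, then so is $A\cup A'$.
\end{lemma}

\begin{proof}
Let $e$ be stable, $f=e^{-A}$ and $f'=f^{-A'}$. As $f$ is stable too, there is $n$ with $\Lambda^i_n[e,f]\sq e$ and $\Lambda^i_n[f,f']\sq f$. Take a solution of $\Lambda^i_{n^2}[e,f']$ in a closed countermodel. Any $n$ consecutive steps of it give a solution of $\Lambda^i_n[f,f']$, so $f$ holds from $u_{jn}$ to $v_{(j+1)n}$. From $v_{jn}$ to $u_{(j+1)n}$, the link $f$ holds by symmetry if $i=0$, and $e$ holds by transitivity if $i=1$. Hence the points $u_{jn},v_{jn}$ give a solution of $\Lambda^i_n[e,f]$, and $e$ holds from source to target.
\end{proof}

\section{Upper Bound}\label{sec:upper}

This section builds the rewriting.

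\begin{theorem}\label{thm:upper}
Let $A_0\subseteq A_1\subseteq\Al$, and suppose that every stable $e\in\Gamma^+$ satisfies
\[
\textup{(H0)}\quad e\cdot e^{-A_0}\cdot e\sq e
\qquad\text{and}\qquad
\textup{(H1)}\quad \Lambda^1[e^{-A_0},e^{-A_1}]\sq e^{-A_0}.
\]
Then $q$ is equivalent to a formula in which the letters of $A_0$ have rank 0 and those of $A_1$ have rank at most 1. Both hypotheses hold if $A_0$ is 0-tame and $A_1$ is 1-tame.
\end{theorem}

We first define the operation that will replace transitive closure. Let $R$ and $S$ be binary relations. An \emph{$(R,S)$-fence} of length $m$ from $x$ to $y$ is a sequence
\[
\sigma_0=(x,x'),\ \sigma_1,\ \dots,\ \sigma_m=(y',y)
\]
of pairs in $R$ such that:
\begin{itemize}
\item of any two consecutive pairs, one ends where the other starts;
\item $x'\,S\,y'$, and each $\sigma_j=(z,z')$ with $0<j<m$ satisfies $x'\,S\,z$ and $z'\,S\,y'$.
\end{itemize}
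So a fence may follow $R$ in both directions, but it must stay between its ends according to $S$. Let $\Phi_R(S)$ consist of $R^=$ and of all pairs $(x,y)$ joined by an $(R,S)$-fence.

The operation $\Phi$ is monotone in $R$ and $S$, and it is definable from them without $\TC$. Indeed, a fence from $x$ to $y$ exists if, and only if,
\[
\exists x'y'\,\big(xRx'\wedge x'Sy'\wedge y'Ry\wedge \CC_{uu',vv'}[\theta(u,u')\wedge\theta(v,v')\wedge u'=v](xx',y'y)\big),
\]
where $\theta(u,u')$ is $uu'=xx'\vee uu'=y'y\vee(x'Su\wedge uRu'\wedge u'Sy')$.

The theorem rests on two lemmas. In the first, $\Phi^p_E$ is the $p$-fold iterate of $\Phi_E$, with $p$ from Lemma~\ref{lem:unfold}.

\begin{lemma}\label{lem:fence}
Let $e\sq f$ be idempotent links with $\Lambda^1[e,f]\sq e$. Let $B$ be a closed countermodel, $E=e^B$ and $F=f^B$. Then $E\,\Phi_E^p(F^=)\,E\subseteq E$.
\end{lemma}

\begin{lemma}\label{lem:cut}
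If $A$ is 0-tame and $e$ is stable, then $e\cdot e^{-A}\cdot e\sq e$.
\end{lemma}

We derive the theorem now and prove the lemmas afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For the last sentence, (H0) is Lemma~\ref{lem:cut}, and (H1) is the 1-tameness of $A_1$ applied to the stable link $e^{-A_0}$.

For $w\in\Gamma^+$, let $h(w)$ be the tuple of $\equiv$-classes of the links $w^{-A}$, $A\subseteq\Al$. This is a morphism onto a finite semigroup $M$, and $h(w)$ is idempotent exactly when $w$ is stable. Put $w^{(0)}=w$, $w^{(1)}=w^{-A_0}$ and $w^{(2)}=w^{-A_1}$. For $i=2,1,0$, in this order, we construct formulas $R^i_{\mu,d}(\bar x,\bar y)$, with $\mu\in M$ and $d\le 9|M|$, such that for every word $w$ with $h(w)=\mu$:
\begin{itemize}
\item[(a)] if $w$ has a factorization tree of height at most $d$, then $w^{(i)}$ logically implies $R^i_{\mu,d}$;
\item[(b)] in every closed countermodel, $R^i_{\mu,d}$ implies $w^{(i)}$.
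\end{itemize}
We write $R^i_\mu$ for $R^i_{\mu,9|M|}$. By Theorem~\ref{thm:simon}, it satisfies the conclusion of (a) for every $w$ with image $\mu$.

Let $R^i_{\mu,0}$ be the disjunction of the links $\gamma^{(i)}$ with $\gamma\in\Gamma$ and $h(\gamma)=\mu$. Let $R^i_{\mu,d+1}$ be the disjunction of $R=R^i_{\mu,d}$, of all products $R^i_{\mu',d}\cdot R^i_{\mu'',d}$ with $\mu'\mu''=\mu$, and, if $\mu$ is idempotent, of
\[
\TC[R]\ \text{ if } i=2,\qquad
R\cdot\Phi_R^p\big((R^2_\mu)^=\big)\cdot R\ \text{ if } i=1,\qquad
R\cdot R^1_\mu\cdot R\ \text{ if } i=0 .
\]

Properties (a) and (b) are immediate for leaves and binary products. To finish (a), let $w=w_1\cdots w_n$ with $n\geq3$, where each $w_j$ has the idempotent image $\mu$ and a tree of height at most $d$. A solution of $w^{(i)}$ gives points $z_0,\dots,z_n$ with $z_{j-1}\,R\,z_j$ for all $j$. This settles $i=2$. For $i<2$, every factor $w_{j+1}\cdots w_{j'}$ has image $\mu$, so $R^{i+1}_\mu$ holds of $(z_j,z_{j'})$ whenever $j<j'$. This settles $i=0$. For $i=1$, note that if $S$ contains all pairs $(z_j,z_{j'})$ with $j\le j'$, then so does $\Phi_R(S)$, because the steps from $z_j$ to $z_{j'}$ form a fence when $j'\ge j+2$.

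To finish (b), consider the displayed disjunct, and note that $w$ is stable. For $i=2$ we use the transitivity of $w^{(2)}$. For $i=1$ we use monotonicity and Lemma~\ref{lem:fence} with $e=w^{(1)}$ and $f=w^{(2)}$, which applies by (H1). For $i=0$ we use (H0).

Now write $q$ in terms of $\Gamma$, and replace each language $W$ by $\bigvee_{\mu\in h(W)}R^0_\mu$. By (a), $q$ implies the resulting formula. By (b), the formula is false in every closed countermodel, and hence, by Lemma~\ref{lem:closed}, in every database that does not satisfy $q$.

Finally, every $\TC$ lies inside some $R^2_\mu$, which has no letter of $A_1$. Every closure operator lies inside some $R^1_\mu$, which has no letter of $A_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fence}}

The idea is as follows. By hypothesis a long ladder is equivalent to $e$, so we may substitute ladders for the solid edges of a ladder, $p$ times over, and still define $E$. To show that a pair satisfies this nested ladder, it suffices to solve its unfoldings of width at most $p$. The parts of an unfolding that have smaller width are solved by induction. Each remaining part fills an entire bag, so these parts are arranged in a line. Along a line we can move through the fence one step at a time.

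Membership of a pair in $\Phi^p_E(F^=)$ is witnessed by finitely many fences. So we may fix $\ell$ and allow only fences of length at most $\ell$. With this restriction, let
\[
S_d=\Phi^d_E(F^=)\qquad\text{and}\qquad G_d=E\,S_d\,E .
\]
By induction $S_d$ is reflexive and contained in $F^=$. Hence $E\subseteq G_d\subseteq F$. We must show that $G_p\subseteq E$.

Fix $n$ with $\Lambda^1_n[e,f]\sq e$, and subdivide each edge of $\Lambda^1_n$ into three edges of the same kind. Let $N$ consist of $\ell+1$ copies of this frame in series, the target of each copy being the source of the next. Let $s$ and $t$ be the source and target of $N$. Define
\[
L_0=e\cdot e,\qquad L_{d+1}=N[L_d,f].
\]
Since $E$ and $F$ are transitive, $N[e,f]^B\subseteq E$. Observation~\ref{obs:dense} gives the converse. Therefore $L_d^B=E$ for all $d$.

\begin{claim}\label{cl:line}
Let $(x_0,y_0)\in G_{d+1}$, and let $h_1,\dots,h_r$ be any sequence of solid edges of $N$. There are maps $\lambda_0,\dots,\lambda_r$ from the vertices of $N$ to points of $B$ such that:
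\begin{enumerate}
\item each $\lambda_j$ sends $s$ to $x_0$, $t$ to $y_0$, and every edge to a pair in $G_d$;
\item for $1\le j\le r$, the maps $\lambda_{j-1}$ and $\lambda_j$ send $h_j$ to the same pair, and this pair is in $E$.
\end{enumerate}
\end{claim}

We postpone the proof of this claim. A variable of an unfolding of a link is \emph{inner} if its image is not a port. A solution \emph{at} $(x,y)$ is a solution in $B$ that gives every other variable the value that $(x,y)$ gives to its image. If $(x,y)\in g^B$, then every unfolding of $g$ has a solution at $(x,y)$.

\begin{claim}\label{cl:nested}
Let $(x_0,y_0)\in G_d$. Every unfolding of $L_d$ whose inner variables induce a graph of width at most $d$ has a solution at $(x_0,y_0)$.
\end{claim}

\begin{proof}
We use induction on $d$. If $d=0$, there are no inner variables. A conjunct of $e\cdot e$ that uses only ports is a conjunct of the first factor over $\bar x$, or of the second over $\bar y$. It holds because $x_0$ has an $E$-successor and $y_0$ has an $E$-predecessor.

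Now let $(x_0,y_0)\in G_{d+1}$, and let $\psi$ be an unfolding of $L_{d+1}$. Fix a path decomposition of its inner variables with bags of size at most $d+1$. A variable of $\psi$ is \emph{deep} if its image does not belong to the tuple of a vertex of $N$. Partition the conjuncts of $\psi$ into \emph{pieces}, the classes of the equivalence generated by sharing a deep variable. Each piece is an unfolding of the copy of $L_d$ or $f$ on some edge of $N$, and we fix such an edge. The inner variables of this unfolding are the deep variables of the piece. If there are none, the piece is a single conjunct. Otherwise they induce a connected graph, and every other variable of the piece is adjacent to one of them.

Call a piece \emph{heavy} if its edge is solid and its deep variables induce a graph of width greater than $d$. Then some bag contains $d+1$ of these variables, and therefore nothing else. Choose such a bag for each heavy piece. List the heavy pieces as $K_1,\dots,K_r$ in the order of the chosen bags, and let $h_1,\dots,h_r$ be their edges.

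The chosen bags divide the decomposition into \emph{gaps} $0,\dots,r$. An inner variable of $\psi$ that is not a deep variable of a heavy piece occurs in no chosen bag. It thus belongs to one gap, and adjacent variables of this kind belong to the same gap. This has two consequences.
\begin{itemize}
\item In a piece that is not heavy, all variables that are inner in $\psi$ belong to one gap.
\item The bags that meet the deep variables of $K_j$ form an interval, which contains the $j$th chosen bag and no other chosen bag. So the remaining variables of $K_j$ that are inner in $\psi$ belong to gaps $j-1$ and $j$.
\end{itemize}

Take $\lambda_0,\dots,\lambda_r$ from Claim~\ref{cl:line}. If a variable in gap $j$ is mapped into the tuple of a vertex $v$, give it the corresponding coordinate of $\lambda_j(v)$. The variables mapped to ports get their values from $(x_0,y_0)$, in agreement with every $\lambda_j$.

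It remains to extend this assignment to the deep variables, which can be done for each piece separately. A piece that is not heavy must be solved at a pair in $G_d$. This is possible by induction if its edge is solid, and by $G_d\subseteq F$ if its edge is dashed. A heavy piece $K_j$ must be solved at the common image of $h_j$ under $\lambda_{j-1}$ and $\lambda_j$. This pair lies in $E=L_d^B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fence}]
Suppose that $(x_0,y_0)\in G_p$ is not in $E=L_p^B$. As $B$ is closed, there is a link $c$ with $(x_0,y_0)\in c^B$ and $c\wedge L_p\models q$. By Lemma~\ref{lem:unfold}, $c\wedge L_p$ has an unfolding $\psi\models q$ of width at most $p$. It is the union of an unfolding of $c$ and an unfolding of $L_p$, which share only variables mapped to ports. Both have a solution at $(x_0,y_0)$, the second by Claim~\ref{cl:nested}. So $\psi$ has a solution in $B$, contradicting $B\not\models q$.
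\end{proof}

Only Claim~\ref{cl:line} is left.

\begin{proof}[Proof of Claim~\ref{cl:line}]
If $(x_0,y_0)\in E$, Observation~\ref{obs:dense} gives one map that sends all edges into $E$, and we use it throughout. Otherwise there are $x,y$ with $x_0\,E\,x$ and $y\,E\,y_0$, and an $(E,S_d)$-fence $\sigma_0=(x,x'),\dots,\sigma_m=(y',y)$ with $1\le m\le\ell$.

\smallskip\noindent\emph{The maps.}
For each pair $\sigma_i=(z,z')$, choose points $\sigma_i(v)$, one for each vertex $v$ of $N$, that form in topological order an $E$-chain between $z$ and $z'$. A colouring $\kappa$ of the vertices by $0,\dots,m$ defines the map
\[
s\mapsto x_0,\qquad t\mapsto y_0,\qquad v\mapsto\sigma_{\kappa(v)}(v)\ \text{ for } v\ne s,t .
\]
By the definition of a fence, this map sends each edge at $s$ or $t$ into $G_d$. It sends $(s,v)$ into $E$ if $\kappa(v)=0$, and $(v,t)$ into $E$ if $\kappa(v)=m$.

An \emph{up-set} is a set of vertices closed under following edges. We use three kinds of colourings:
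\begin{itemize}
\item the \emph{constant} $i$;
\item a \emph{step}, with colour $i'$ on an up-set and $i$ elsewhere, where $\sigma_i$ ends at the start of $\sigma_{i'}$;
\item a \emph{jump}, with colour $m$ on an up-set and $0$ elsewhere.
\end{itemize}
Constants and steps send every edge that avoids $s$ and $t$ into $E$. Jumps send every such edge into $G_d$, because $x'\,S_d\,y'$. So all three kinds satisfy item~1.

For edges $h,h'$, write $h\lhd h'$ if some up-set contains both ends of $h'$ and no end of $h$. Equivalently, $N$ has no directed path, not even an empty one, from the tail of $h'$ to the head of $h$.

\smallskip\noindent\emph{Reduction to one crossing.}
Call an edge \emph{initial} if it leaves $s$, and \emph{final} if it enters $t$. Add solid initial edges $h_0$ and $h_{r+1}$, so that each $\lambda_j$ sits between $h_j$ and $h_{j+1}$. We will give the ends of each initial $h_j$ colour $0$, and those of each final $h_j$ colour $m$, in the maps on both sides of it. So we can treat separately each stretch $h_\alpha,\dots,h_\beta$ whose first and last edges are its only initial or final ones. If both are initial we use the constant $0$, and if both are final we use the constant $m$. The requirements do not change when a stretch is reversed, so we may assume that $h_\alpha$ is initial and $h_\beta$ is final.

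If $h_j\lhd h_{j+1}$ for some $j$ in the stretch, let $\lambda_j$ be the corresponding jump. Use the constant $0$ before it and the constant $m$ after it. This satisfies item~2. From now on we assume that, for $\alpha\le j<\beta$,
\begin{equation}\label{eq:nojump}
\text{there is a directed path from the tail of $h_{j+1}$ to the head of $h_j$.}
\end{equation}

For $1\le i\le\ell+1$, let $j_i$ be the first index of the stretch whose edge lies in the $i$th copy of the ladder or in a later one. By \eqref{eq:nojump}, the tail of $h_{j_i}$ is the source of the $i$th copy. Hence $\alpha=j_1<\dots<j_{\ell+1}$. We show that each window $[j_i,j_{i+1}]$ contains
\begin{itemize}
\item[(F)] indices $j<j'$ with $h_j\lhd h_{j'}$, and
\item[(B)] indices $j<j'$ with $h_{j'}\lhd h_j$.
\end{itemize}

\smallskip\noindent\emph{Finding the indices.}
For (F), take the two ends of the window. Suppose that (B) fails. With \eqref{eq:nojump}, this means that for any consecutive edges $h,h'$ of the window there is a directed path from the tail of each to the head of the other.

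We first show that $h$ and $h'$ then share a vertex. Every edge has an end that is a subdivision vertex. As $N$ is acyclic, the only path from the tail of $h'$ to its head is therefore $h'$ itself. If the head of $h$ is a subdivision vertex, every nonempty path into it passes through the tail of $h$. If the tail of $h$ is one, every nonempty path out of it passes through the head of $h$. In either case, if $h$ and $h'$ were disjoint, there would be a path from the tail of $h'$ to its head through an end of $h$. This is impossible.

Call a solid edge \emph{left} if it lies on the upper track of copy $i$ or in an earlier copy. Call it \emph{right} if it lies on the lower track of copy $i$ or in a later copy. Left and right edges share no vertex. The remaining solid edges form the rungs of copy $i$, which are disjoint paths of three edges directed from right to left. The window starts with a left edge and ends with a right edge. Between its first right edge and the last left edge before that, it stays on one rung. It begins there with the third edge of the rung and ends with the first. But the first edge of a rung is in relation $\lhd$ to the third, so (B) holds after all.

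\smallskip\noindent\emph{Following the fence.}
For $1\le i\le m$ we use the $i$th window to pass from colour $i-1$ to colour $i$. If $\sigma_{i-1}$ ends where $\sigma_i$ starts, take $j<j'$ from (F). Otherwise $\sigma_i$ ends where $\sigma_{i-1}$ starts, and we take $j<j'$ from (B). In both cases some step gives colour $i-1$ to the ends of $h_j$ and colour $i$ to the ends of $h_{j'}$. Use this step for $\lambda_j,\dots,\lambda_{j'-1}$. For all other maps of the stretch, use the constant of the current colour, which starts at $0$ and ends at $m$. The maps on the two sides of each $h_j$ with $\alpha<j<\beta$ agree on it, and they send it into $E$ because it avoids $s$ and $t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cut}}

We apply 0-tameness to an auxiliary link in order to produce fences. Lemma~\ref{lem:fence} then turns them into pairs of $E$.

\begin{proof}
Let $B$ be a closed countermodel, $E=e^B$, $F=(e^{-A})^B$ and $G=EFE$. Then $E\subseteq G\subseteq F$ and $G=EG=GE$. We show that
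\begin{equation}\label{eq:fix}
G\subseteq\Phi_E(G^=).
\end{equation}
By monotonicity and reflexivity this gives $G\subseteq\Phi^p_E(F^=)$. Since $A$ is also 1-tame, Lemma~\ref{lem:fence} then yields $G=EGE\subseteq E$, as required.

Let $(x,y)\in G$, and choose points with
\[
x\;E\;x'\;E\;\alpha\;E\;\alpha'\;G\;\beta\;E\;\beta'\;E\;y'\;E\;y .
\]
The set $I=\{z: x'\,G\,z\,G\,y'\}$ contains $\alpha,\alpha',\beta,\beta'$. Since $G=GE=EG$, every $z\in I$ has an $E$-predecessor $z^-$ in $I$ and an $E$-successor $z^+$ in $I$.

Let $g$ be the following link between triples of points. It keeps the first two points unchanged, and uses them as the parameters $x',y'$ in the definition of $I$. It requires the third points to lie in $I$ and to have a common $E$-successor in $I$. Put $\hat\alpha=(x',y',\alpha)$ and $\hat\beta=(x',y',\beta)$. Then $g$ holds of $(\hat\alpha,\hat\alpha)$ and $(\hat\beta,\hat\beta)$, with witnesses $\alpha'$ and $\beta'$. Moreover $g^{-A}$ holds of $(\hat\alpha,\hat\beta)$ and $(\hat\beta,\hat\alpha)$, with witness $\beta'$.

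The same four statements follow for a stable power $g^m$. So labelling the upper track by $\hat\alpha$ and the lower track by $\hat\beta$ gives a solution of $\Lambda^0[g^m,(g^m)^{-A}]$. By 0-tameness, $g^m$ holds of $(\hat\alpha,\hat\beta)$. Thus $I$ contains points $\alpha=z_0,\dots,z_m=\beta$ and $w_1,\dots,w_m$ with $z_{j-1}\,E\,w_j$ and $z_j\,E\,w_j$. Take the pairs $(x,x')$ and $(x',z_0)$, then
\[
(z_{j-1},w_j),\quad (w_j,w_j^+),\quad (z_j,w_j),\quad (z_j^-,z_j)\qquad\text{for } j=1,\dots,m,
\]
and finally $(z_m,y')$ and $(y',y)$. This is an $(E,G^=)$-fence from $x$ to $y$, which proves \eqref{eq:fix}.
\end{proof}

\section{Lower Bound}\label{sec:lower}

We now show that a failure of tameness gives a reduction, and that a reduction excludes a better rewriting. We write $e^{-a}$ for $e^{-\{a\}}$.

\begin{lemma}\label{lem:reduce}
If $a$ is not 0-tame, then undirected reachability $a$-reduces to $q$. If $a$ is not 1-tame, then directed reachability $a$-reduces to $q$.
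\end{lemma}

\begin{proof}
Suppose $a$ is not $i$-tame. There are a stable link $e$ and a link $c$ with $c\wedge e\models q$ and $c\wedge\Lambda^i[e,e^{-a}]\not\models q$. Hence, for all $n\ge1$,
\[
c\wedge e^n\models q\qquad\text{and}\qquad c\wedge\Lambda^i_n[e,e^{-a}]\not\models q .
\]
Take a tuple of variables $z_{j,u}$ for all $0\le j\le n$ and $1\le u\le n$. Put a copy of $c$ on $(z_{0,1},z_{n,n})$. For all $j<n$ and all $u,v$, put on $(z_{j,u},z_{j+1,v})$ a copy of $e$ if $u=v$, and a copy of $e^{-a}$ otherwise. Let $D_n$ be the canonical database of this conjunction. Let $X_{uv}$ consist of the $a$-facts that complete the copies belonging to $(u,v)$ into copies of $e$. All this is computable in logarithmic space.

If $H$ has a path from $1$ to $n$, then $c\wedge e^n$ has a solution in the resulting database, which therefore satisfies $q$. Otherwise, send $z_{j,u}$ to the $j$th vertex of the upper track of $\Lambda^i_n$ if $u$ is reachable from $1$, and to that of the lower track if not. No edge of $H$ leads from a reachable to an unreachable vertex. If $H$ is symmetric, none leads the other way either. So every completed copy of $e$ lands on a solid edge, and every other copy lands on some edge. This gives a homomorphism to the canonical database of $c\wedge\Lambda^i_n[e,e^{-a}]$, so $q$ is false.
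\end{proof}

\begin{lemma}\label{lem:rank}
If undirected reachability $a$-reduces to $q$, then $a$ has level at least 1. If directed reachability $a$-reduces to $q$, then $a$ has level 2.
\end{lemma}

\begin{proof}
Suppose $a$ has rank 0 in a formula for $q$. Whenever this formula holds, it still holds after deleting all but a bounded number of suitably chosen $a$-facts. Under an $a$-reduction, boundedly many edges would then suffice to connect the ends of an arbitrarily long path, which is absurd.

Suppose $a$ has rank at most 1, and fix the domain and all other relations as in $D_n$. The $\TC$-subformulas then have fixed values. By induction, every subformula under every assignment is computed by a monotone switching network of polynomial size whose variables are the $a$-facts. We use series composition for $\wedge$, and parallel composition for $\vee$ and $\exists$. For $\CC[\varphi]$ we take one node per tuple and join each pair of nodes by a network for $\varphi$.

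Now contract the edges labelled by facts of $D_n$. Replace every other edge by parallel edges, one for each $(u,v)$ such that $X_{uv}$ contains its label. An $a$-reduction of directed reachability would in this way contradict Theorem~\ref{thm:potechin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A_i$ be the set of $i$-tame letters. Then $A_0\subseteq A_1$, and $A_i$ is $i$-tame by Lemma~\ref{lem:union}. Theorem~\ref{thm:upper} gives one formula for $q$ in which the letters of $A_i$ have rank at most $i$. By Lemmas~\ref{lem:reduce} and~\ref{lem:rank}, the letters outside $A_i$ have level greater than $i$. So a letter has level at most $i$ exactly when it is $i$-tame, and item~1 follows. Items~2 and~3 now follow from the same two lemmas.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
Take the formula of Theorem~\ref{thm:main}. If $i=0$, its closure subformulas have no letter of $A$ and can be evaluated in advance. What remains is a UCQ. If $i=1$, the $\TC$-subformulas can be evaluated in advance. What remains is a constant number of nested connectivity tests, which is in \LS. Membership in \NL{} holds for all of linear Datalog, and hardness follows from items~2 and~3 of the theorem.

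If $A=\Al$, the subformulas evaluated in advance contain only equalities. Each is a union of conjunctions of equalities between its free variables, and there are finitely many such conjunctions. So no preprocessing is needed, and for $i=0$ the query is equivalent to a UCQ.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $a,s,t$ be unary and $b$ binary. Two elements are of the same generation if $b$-walks of equal length lead to them from a common element. Let $\sim$ be the equivalence generated by this relation. The query $q$ asks for a $b$-walk from an $s$-element to a $t$-element on which every element is $\sim$-equivalent to some $a$-element. It is defined by a formula, and hence in linear Datalog.

On a simple $b$-path from $s$ to $t$, the relation $\sim$ is equality and every element needs its own $a$-fact. So $a$ has level at least 1.

Now fix all relations but $a$. For each $s$-element and each $t$-element reachable from it, fix a shortest walk between them. Any other walk between them meets all the $\sim$-classes of the fixed walk, since elements at the same position are equivalent. So $q$ holds if, and only if, for one of the fixed walks every class on it contains an $a$-element. This is a circuit of depth three and polynomial size in the $a$-facts. An $a$-reduction would put undirected reachability in non-uniform \AC.
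\end{proof}

\section{Computing the Levels}\label{sec:decide}

Tameness refers to links of all arities. The two preceding sections together show that it suffices to test words over a generating set.

\begin{lemma}\label{lem:criterion}
A letter $a$ has level 0 if, and only if, $e\cdot e^{-a}\cdot e\sq e$ for all stable $e\in\Gamma^+$. It has level at most 1 if, and only if, $\Lambda^1[e,e^{-a}]\sq e$ for all stable $e\in\Gamma^+$.
\end{lemma}

\begin{proof}
A letter of level at most $i$ is $i$-tame. With Lemma~\ref{lem:cut}, this gives both implications from left to right. For the converses, apply Theorem~\ref{thm:upper}. In the first case take $A_0=A_1=\{a\}$, for which (H1) is trivial. In the second take $A_0=\emptyset$ and $A_1=\{a\}$, for which (H0) is trivial.
\end{proof}

The conditions do not change if we only require $e$ and $e^{-a}$ to be idempotent, because passing to a stable power of $e$ preserves these two classes.

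\begin{proof}[Proof of Theorem~\ref{thm:decide}]
\emph{Item 1.}
Let the \emph{type} of a link be the MSO theory of its canonical database, with the ports as constants, up to the quantifier rank of the given sentence. There are finitely many types of each arity, and links of the same type are equivalent. The type of a link assembled from other links is determined by their types \cite{CE12}.

By saturation we compute all tuples of types of $(w^{-A})_{A\subseteq\Al}$ for $w\in\Gamma^+$, each with a representative word. It suffices to test the representatives $e$ of idempotent tuples, since every stable word has a power with such a tuple. The link $\Lambda^1_n[e,e^{-a}]$ is obtained from the $n$th power of a $2k$-link, one step of the ladder, by quantifying two tuples. We compute an $n$ for which the type of this power occurs again at a larger exponent. It then occurs infinitely often, so $\Lambda^1_n[e,e^{-a}]\equiv\Lambda^1[e,e^{-a}]$.

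It remains to decide $g\sq e$ for given links. Suppose $c\wedge e\models q$ and $c\wedge g\not\models q$. Unfold $c\wedge e$ by Lemma~\ref{lem:unfold}. Keep the part that is mapped to $c$, and replace each variable mapped to a port by that port. This gives a link $c'$ of width at most $p+2k$ with $c'\wedge e\models q$. As $c$ implies $c'$, also $c'\wedge g\not\models q$. These two conditions are effectively MSO properties of the canonical database of $c'$ with its ports. MSO satisfiability is decidable on databases of bounded pathwidth \cite{CE12}, so the levels are computable.

The formula of Theorem~\ref{thm:upper} is then computable as well, using types in place of $\equiv$-classes to define $h$.

\smallskip\noindent\emph{Item 2.}
Let $q$ be a UCRPQ with $r$ variables, let $a$ have level at most 1, and take $\Gamma=\Al^\pm$. We verify that $e\cdot e^{-a}\cdot e\sq e$ for each stable word $e$. We may assume that $a$ or $a^-$ occurs in $e$. Let $L=\Lambda^1[e,e^{-a}]$, so that $L\equiv e$ by Lemma~\ref{lem:criterion} and Observation~\ref{obs:dense}.

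The canonical database of $L$ has no nonempty directed walk that starts and ends at ports. Indeed, a directed walk cannot turn back inside a copy of $e$, and it cannot cross a copy of $e^{-a}$. It can cross the copies of $e$ in at most one direction, the same for all copies. Finally, the solid edges of the ladder contain no cycle and no directed path between source and target.

Let $c\wedge e\models q$. Then $c\wedge(e\cdot L^{r+1}\cdot e)\models q$. In a match of $q$, some copy of $L$ has no variable on its inner vertices, so the match uses no edge of that copy. We may therefore replace this copy by $e^{-a}$, and then the others by $e$, without falsifying $q$. By idempotence, $c\wedge(e\cdot e^{-a}\cdot e)\models q$.

\smallskip\noindent\emph{Item 3.}
By the proof of Corollary~\ref{cor:complexity}, a query is equivalent to a UCQ exactly when all its letters have level 0. By item~2, for a CRPQ this is the same as all letters having level at most 1. So both lower bounds follow from Theorem~\ref{thm:bfr}.

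For the upper bounds we use smaller types. Fix automata for the expressions of $q$, and consider a graph database with polynomially many marked vertices. Place some of the variables of $q$ on unmarked vertices. The \emph{profile} of this placement records which variables are placed. For any two marks or placed variables, and any two automaton states, it also records whether some two-way walk between them leads from the first state to the second. The \emph{type} of the database is the set of its profiles. Profiles have polynomial size, so types have exponential size.

Suppose that polynomially many databases are glued along their marked vertices. A placement in the result puts each variable on a glued vertex or inside one part. Cutting walks at the glued vertices shows that its profile is obtained from the profiles of the parts by transitive closure. So the type of the result, and whether it satisfies $q$, can be computed in exponential space from the types of the parts.

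We search nondeterministically for a violation of Lemma~\ref{lem:criterion}, with $\Gamma=\Al^\pm$ and $a\in A$. Guess $e$ one symbol at a time, keeping only the types of $e$ and $e^{-a}$, and check that both types are idempotent. Then compute the type of the link $g$ to be compared with $e$. For the ladder, iterate one step, with four marked vertices, more times than there are types. As in item~1, this reaches $\Lambda^1[e,e^{-a}]$. The counter has exponentially many bits.

We must finally guess $c$ with $c\wedge e\models q$ and $c\wedge g\not\models q$. If such a $c$ exists, take a match of $q$ in $c\wedge e$ with shortest walks. No walk visits a port twice in the same state. Cutting the walks at the ports thus gives polynomially many segments, each lying in $c$ or in $e$. Keep from $c$ only the ports and the images of variables, and join them by a fresh path for each segment in $c$. The resulting link $c'$ is implied by $c$ and satisfies $c'\wedge e\models q$, so it is again a witness. It consists of polynomially many paths, whose types we guess one symbol at a time.

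The procedure uses nondeterministic exponential space, and Savitch's theorem completes the proof.
\end{proof}

We can now relate levels to the notion of \cite{FKMP24}. There, a UCRPQ whose expressions are star-free or of the form $a^*$ is called \emph{$A$-bounded} if it is equivalent to such a query with no expression $a^*$ for $a\in A$. This holds exactly when all letters of $A$ have level 0. One direction is immediate. For the other, Theorem~\ref{thm:main} gives a number $m$ such that every database satisfying $q$ still does so with only $m$ suitably chosen facts over $A$. Each $a^*$ with $a\in A$ can then be replaced by $a^{\le m}$.

\section{Conclusion}\label{sec:concl}

For linear Datalog queries of finite index, each letter needs no recursion, undirected connectivity, or directed transitive closure. These needs can all be met by one rewriting, and they determine the data complexity for every choice of static relations.

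\smallskip\noindent\textbf{Ontology-mediated queries.}
UCQs mediated by $\mathcal{ALCI}$ ontologies are definable in MSO \cite{BCLW14}. Theorem~\ref{thm:main} therefore applies to every such Boolean query that is rewritable into linear Datalog. It tells which concept and role names must take part in the recursion of a rewriting.

\smallskip\noindent\textbf{Non-linear recursion.}
We used linearity to arrange the heavy pieces in a line and to apply factorization forests. Neither step carries over directly to arbitrary Datalog programs.

\begin{open}
Let $q$ be a Datalog query of finite index. If undirected reachability does not $a$-reduce to $q$, must the minimal databases satisfying $q$ have boundedly many $a$-facts? If directed reachability does not $a$-reduce to $q$, is evaluation in \LS{} after preprocessing the other relations?
\end{open}

\noindent\textbf{Nested queries.}
Our algorithm for regular queries goes through MSO types, so it gives no elementary bound.

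\begin{open}
What is the complexity of computing the levels of a regular query?
\end{open}

\begin{thebibliography}{99}\small

\bibitem{AC89} F.~Afrati and S.~Cosmadakis. Expressiveness of restricted recursive queries. In \emph{STOC}, 1989.

\bibitem{BFR19} P.~Barcel\'o, D.~Figueira and M.~Romero. Boundedness of conjunctive regular path queries. In \emph{ICALP}, 2019. arXiv:1904.00850.

\bibitem{BBV16} M.~Benedikt, P.~Bourhis and M.~Vanden Boom. A step up in expressiveness of decidable fixpoint logics. In \emph{LICS}, 2016.

\bibitem{BCLW14} M.~Bienvenu, B.~ten Cate, C.~Lutz and F.~Wolter. Ontology-based data access: a study through disjunctive Datalog, CSP, and MMSNP. \emph{ACM Trans. Database Syst.} 39(4), 2014.

\bibitem{BHM12} M.~Bodirsky, M.~Hils and B.~Martin. On the scope of the universal-algebraic approach to constraint satisfaction. \emph{Log. Methods Comput. Sci.} 8(3), 2012.

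\bibitem{BKR21} M.~Bodirsky, S.~Kn\"auer and S.~Rudolph. Datalog-expressibility for monadic and guarded second-order logic. In \emph{ICALP}, 2021. arXiv:2010.05677.

\bibitem{CM90} M.~Consens and A.~Mendelzon. GraphLog: a visual formalism for real life recursion. In \emph{PODS}, 1990.

\bibitem{CE12} B.~Courcelle and J.~Engelfriet. \emph{Graph Structure and Monadic Second-Order Logic}. Cambridge University Press, 2012.

\bibitem{Dalmau05} V.~Dalmau. Linear Datalog and bounded path duality of relational structures. \emph{Log. Methods Comput. Sci.} 1(1), 2005.

\bibitem{DW26} L.~Dorochko and M.~Wrona. Constraint satisfaction problems over finitely bounded homogeneous structures: a dichotomy between FO and L-hard. arXiv:2601.22691, 2026.

\bibitem{FKMP24} D.~Figueira, S.~Krishna, O.~S.~Mishra and A.~Padmanabha. Boundedness for unions of conjunctive regular path queries over simple regular expressions. In \emph{KR}, 2024. arXiv:2407.20782.

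\bibitem{FSS84} M.~Furst, J.~Saxe and M.~Sipser. Parity, circuits, and the polynomial-time hierarchy. \emph{Math. Systems Theory} 17, 1984.

\bibitem{KLNOZ25} A.~Kara, Z.~Luo, M.~Nikolic, D.~Olteanu and H.~Zhang. Tractable conjunctive queries over static and dynamic relations. In \emph{ICDT}, 2025.

\bibitem{Kazda18} A.~Kazda. $n$-permutability and linear Datalog implies symmetric Datalog. \emph{Log. Methods Comput. Sci.} 14(2), 2018. arXiv:1508.05766.

\bibitem{KKMM18} A.~Kazda, M.~Kozik, R.~McKenzie and M.~Moore. Absorption and directed J\'onsson terms. In \emph{Don Pigozzi on Abstract Algebraic Logic, Universal Algebra, and Computer Science}. Springer, 2018.

\bibitem{LT09} B.~Larose and P.~Tesson. Universal algebra and hardness results for constraint satisfaction problems. \emph{Theoret. Comput. Sci.} 410(18), 2009.

\bibitem{LS22} C.~Lutz and L.~Sabellek. A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic $\mathcal{EL}$. \emph{Artif. Intell.} 308, 2022.

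\bibitem{Potechin17} A.~Potechin. Bounds on monotone switching networks for directed connectivity. \emph{J. ACM} 64(4), 2017. arXiv:0911.0664.

\bibitem{Reingold08} O.~Reingold. Undirected connectivity in log-space. \emph{J. ACM} 55(4), 2008.

\bibitem{RRV17} J.~Reutter, M.~Romero and M.~Vardi. Regular queries on graph databases. \emph{Theory Comput. Syst.} 61(1), 2017.

\bibitem{Simon90} I.~Simon. Factorization forests of finite height. \emph{Theoret. Comput. Sci.} 72(1), 1990.

\end{thebibliography}
\end{document}
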